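# WHERE DOES ALTERNATE RANKING OF ROWS AND COLUMNS END?

Claude

*Autonomous unpublished manuscript*

Quantile standardization gives every column of an $m\times n$ matrix the same prescribed empirical distribution. Treating the rows in the same way spoils the columns, and we ask what happens when the two operations are alternated. Suppose that ties are broken at random, and that the prescribed distribution can be realized both by $m$ and by $n$ numbers. Then from every starting matrix the iteration stops, with probability one, at a matrix standardized in both directions. In particular, alternate ranking of a square matrix ends in a Latin square. When $n$ divides $m$ and there are $n$ distinct scores, the expected number of iterations is polynomially bounded. If also $n\ge4$, the worst-case tail of the stopping time decays at an exponential rate of exact order $1/(mn)$.

**1. Introduction.** Take a square matrix and replace each column by its ranks, breaking ties at random. Do the same to the rows of the result, then to the columns again, and so on. Here is one possible run:

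$$(1.1)\qquad
\begin{matrix}1&2&3\\4&5&6\\7&8&9\end{matrix}
\ \to\
\begin{matrix}1&1&1\\2&2&2\\3&3&3\end{matrix}
\ \to\
\begin{matrix}1&2&3\\1&3&2\\3&2&1\end{matrix}
\ \to\
\begin{matrix}1&2&3\\2&3&2\\3&1&1\end{matrix}
\ \to\
\begin{matrix}1&2&3\\2&3&1\\3&1&2\end{matrix}$$

The last matrix is a Latin square, which neither operation can change. We will show that the process ends this way with probability one, whatever the size and entries of the first matrix.

The question comes from Efron's (2009) study of dependence between microarrays, where the rows are $m$ genes and the columns are $n$ arrays. His main preprocessing step is *double standardization*: rows and columns are alternately brought to mean 0 and variance 1. To make the arrays more nearly alike he also uses *quantile standardization* [Bolstad et al. (2003)], replacing each column by normal scores. The first device controls two moments in both directions, and the second controls the whole distribution in one direction. Can alternation control the whole distribution in both?

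Earlier work concerns the two-moment iteration. Efron's Remark 6.4 reports quick convergence on data, along with small examples where the method fails. Olshen and Rajaratnam (2010) state convergence for almost every matrix with $m,n\ge3$. Their 2012 paper revises the argument and considers the eventual exponential rate. The similar iteration of Sinkhorn (1964) fixes the row and column sums of a positive matrix. We know of no corresponding result for ranks.

The closest combinatorial work is the "complex coloring" of Lee, Wan and Guan (2013). There the two ends of each edge in a graph receive separate colors, and disagreements are moved along alternating paths until they cancel. Wang et al. (2016) update the two sides of a bipartite graph in turn. Their algorithm can deadlock, and their bound on its running time assumes a constant rate of cancellation. Our proofs also move disagreements along paths. The new difficulty is that sorting leaves a choice only among tied entries, so a path can be blocked by a disagreement at a neighboring rank. A convexity argument shows that the paths cannot all be blocked.

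Section 2 defines the iteration. Section 3 proves that it reaches its target exactly, from every matrix, whenever the target exists. That section also bounds the error that remains when ordinary ranks are used on a matrix of arbitrary shape. Sections 4 and 5 take $n$ distinct scores, with $n$ dividing $m$. The first concerns the worst-case speed, and the second gives much better bounds for data that are well mixed and nearly standardized. Section 6 collects some remarks, including what is left open.

**2. Successive quantile standardization.** A reference distribution puts masses $p_1,\dots,p_K>0$ on scores $s_1<\cdots<s_K$. It can be the empirical distribution of both a row and a column only if

$$(2.1)\qquad n_t=np_t\quad\text{and}\quad m_t=mp_t\quad\text{are integers for }t=1,\dots,K.$$

Only the order of the scores affects the iteration, so we write the *label* $t$ in place of $s_t$.

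A *row step* sorts each row, gives label 1 to its $n_1$ smallest entries, label 2 to the next $n_2$, and so on. A *column step* does the same with multiplicities $m_t$. Tied entries are put in uniformly random order, independently for every row, column and step. Starting from any real matrix $X$ we obtain

$$(2.2)\qquad X\xrightarrow{\ \rm col\ }B_1\xrightarrow{\ \rm row\ }A_1\xrightarrow{\ \rm col\ }B_2\xrightarrow{\ \rm row\ }A_2\longrightarrow\cdots.$$

A column step followed by a row step is a *sweep*. A matrix is *balanced* if all its rows and columns have the reference distribution. Both steps leave a balanced matrix unchanged. Let $T$ be the first $k$ for which $A_k$ is balanced.

Throughout, $A$ denotes a matrix with the prescribed multiplicities in its rows, and $B$ one with the prescribed multiplicities in its columns. In a pair $(A,B)$, cell $(i,j)$ has *type* $(A_{ij},B_{ij})$. Two cells are *discordant* if one has strictly smaller $A$ and strictly larger $B$ than the other. The pair is *row-sorted* if no row contains two discordant cells.

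We need two elementary facts. Each also holds for columns, with the roles of $A$ and $B$ reversed.

(a) Exchanging the $A$ labels of two cells in the same row with equal $B$ is called a *tie exchange*. It interchanges their types. Given $B$, the row-sorted pairs form a single orbit under tie exchanges, because sorting determines how often each type occurs in each row. The row step draws uniformly from this orbit.

(b) Exchanging the $A$ labels of two discordant cells raises $\sum A_{ij}B_{ij}$ by at least 1, and does not raise $\sum|A_{ij}-B_{ij}|$. So, given $B$, the row-sorted pairs are exactly the maximizers of the first sum, and they minimize the second.

Thus (2.2) is an alternating maximization over two finite sets. Algorithms of this kind commonly stall at a local optimum, and this one can stall if ties are broken by position; see Remark 6.1.

**3. Termination.** Random tie breaking is enough to escape every local optimum.

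THEOREM 1. *Under (2.1), $T$ is finite with probability one for every starting matrix $X$. In particular, alternate ranking of a square matrix, with ties broken at random, ends in a Latin square with probability one.*

The final matrix is doubly standardized in Efron's sense for all choices of scores at once.

COROLLARY. *Assume (2.1). Let $\varphi$ satisfy $\sum p_t\varphi(t)=0$ and $\sum p_t\varphi(t)^2=1$, and apply it to the entries of $A_T$ to obtain $Y$. Then every row and column of $Y$ has mean 0 and variance 1. The $m^2$ row correlations and the $n^2$ column correlations of $Y$ have mean 0 and a common variance. If the columns of $X$ are exchangeable, so are those of $Y$.*

The statement about correlations is Theorem 1 of Efron (2009) applied to $Y$; both variances equal $\operatorname{tr}\{(Y'Y)^2\}/(mn)^2$. The last statement holds because both steps commute, in distribution, with permutations of the columns. Permutation tests of i.i.d. columns therefore remain valid after the iteration.

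The proof of Theorem 1 uses the cumulative counts

$$(3.1)\qquad c_j(t)=\#\{i:A_{ij}\le t\},\qquad \nu_t=n_1+\cdots+n_t,\qquad \Phi(A)=\sum_{j,t}c_j(t)^2,$$

for $0\le t\le K$. The sequence $A_k$ is a finite Markov chain, so with probability one it enters a closed communicating class. The next lemma describes such classes. It does not assume (2.1), and allows the column step any number of labels with any multiplicities, the same for all columns.

LEMMA 1. *Let $A$ minimize $\Phi$ over a closed communicating class $\mathcal C$. Suppose that $\ell_t=\alpha+\beta\nu_t$ is an integer for $t=0,\dots,K$, with $\ell_0\le0$ and $\ell_K\le m$. Then $c_j(t)\ge\ell_t$ for all $j$ and $t$.*

PROOF. Put $V(A)=\max_B\sum A_{ij}B_{ij}$. By (b), a sweep cannot decrease $V$, so $V$ is constant on $\mathcal C$. It follows that, for any matrix in $\mathcal C$, every column-sorted pair is also row-sorted. Otherwise the row step would increase $V$.

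Fix $t$ with $1\le t<K$. Draw an arc $j\to j'$ for each row having label $t+1$ in column $j$ and label $t$ in column $j'$. Suppose that $c_j(t)<c_{j'}(t)$ on such an arc. With positive probability the column step puts the first cell in position $c_j(t)+1$ of its column, and the second in position $c_{j'}(t)$. The first cell's $B$ label is then no larger than the second's. As the pair is row-sorted, the two are equal.

So, for any matrix in $\mathcal C$, exchanging these two $A$ labels gives another matrix in $\mathcal C$. The exchange raises $c_j(t)$ by 1, lowers $c_{j'}(t)$ by 1, and changes no other count.

Now take the minimizer $A$. Let $\gamma=\min_jc_j(t)$, and let $J$ consist of the columns with count $\gamma$ and all columns reachable from them along arcs. We claim that

$$(3.2)\qquad c_j(t)\in\{\gamma,\gamma+1\}\qquad\text{for }j\in J.$$

If not, take a shortest path from a column with count $\gamma$ to one with count at least $\gamma+2$. Its intermediate columns have count $\gamma+1$, and its arcs use distinct cells. Make the exchanges in order along the path. Each one but the last passes the count $\gamma$ to the next column and leaves $\Phi$ unchanged. The last lowers $\Phi$, a contradiction.

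If a row has any label $t+1$ in a column of $J$, then all $n_t$ of its labels $t$ lie in columns of $J$. Summing over rows gives

$$(3.3)\qquad \sum_{j\in J}\frac{c_j(t+1)-c_j(t)}{n_{t+1}}\ \le\ \sum_{j\in J}\frac{c_j(t)-c_j(t-1)}{n_t}.$$

Suppose the lemma fails, so that $\delta=\max_{j,t}\{\ell_t-c_j(t)\}\ge1$. The numbers

$$h_j(t)=\ell_t-c_j(t)-\delta+1$$

are integers not exceeding 1. Let $N_t$ be the number of columns with $h_j(t)=1$. Then $N_0=N_K=0$.

Choose the smallest $t$ maximizing $N_t$, and take $J$ as above. By (3.2), $\sum_Jh_j(t)=N_t$, while $\sum_Jh_j(t\pm1)\le N_{t\pm1}$. When (3.3) is written in terms of $h$, the terms in $\beta$ cancel, giving

$$(3.4)\qquad \frac{N_t-N_{t+1}}{n_{t+1}}\le\frac{N_{t-1}-N_t}{n_t}.$$

By the choice of $t$, the left side is nonnegative and the right side is negative. $\square$

PROOF OF THEOREM 1. By (2.1) we may take $\ell_t=m\nu_t/n$ in Lemma 1. This is also the average of $c_j(t)$ over the columns, so $c_j(t)=\ell_t$ throughout. Every closed communicating class therefore contains a balanced matrix, and so consists of that matrix alone. $\square$

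One may prefer ordinary ranks, $1,\dots,n$ in the rows and $1,\dots,m$ in the columns. This is equivalent to giving each direction its own normal scores. The ideal count is then $tm/n$, which need not be an integer.

THEOREM 2. *Let $m=qn+r$ with $0\le r<n$, and run (2.2) with ordinary ranks and random tie breaking. For every $X$, with probability one, all but finitely many of the matrices $A_k$ satisfy*

$$(3.5)\qquad \Bigl|c_j(t)-\frac{tm}{n}\Bigr|\le\frac{r(n-r)}{n}\qquad\text{for all }j\text{ and }t.$$

The bound is 0 if $n$ divides $m$, is less than 1 if $m\equiv\pm1\pmod n$, and never exceeds $n/4$. Efron's main example has $m=20{,}426$ and $n=44$, so $r=10$. For that shape every cumulative count is eventually within 8 genes of its ideal value.

PROOF. With ordinary ranks,

$$V(A)=\sum_j\sum_{t=0}^{n-1}\ \sum_{b=c_j(t)+1}^{m}b=\text{constant}-\Phi(A)/2,$$

since $\sum_jc_j(t)=mt$. So $\Phi$ is constant on a closed communicating class, and Lemma 1 applies to all its members.

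Use the lemma with $\ell_t=qt$ and with $\ell_t=m-(q+1)(n-t)$. Reversing the order of the labels is a symmetry of the chain, and replaces $c_j(t)$ by $m-c_j(n-t)$. The same two bounds therefore hold for the reversed counts. Together they give

$$(3.6)\qquad \max(0,\,t+r-n)\le c_j(t)-qt\le\min(t,r).$$

Subtracting $tr/n$ yields (3.5). $\square$

**4. Worst-case speed.** The proof of Theorem 1 finds one favorable sequence of tie exchanges, whose probability could be exponentially small. In fact the waiting time is polynomial. In this section and the next we assume

$$(4.1)\qquad m=qn,\qquad K=n\ge2,\qquad n_t=1,\qquad m_t=q.$$

This covers the ranking of a square matrix. It also covers the use of $n$ normal scores as the common reference for a tall one.

THEOREM 3. *Assume (4.1).*

(i) *For every $X$ and $k\ge0$,*

$$(4.2)\qquad \Pr\{T>k+1\}\le\exp\Bigl\{mn^3\log m-\frac{k}{40mn}\Bigr\}.$$

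*In particular, $E\{T\}\le45\,m^2n^4\log m$.*

(ii) *If $n\ge4$, there is an $X$ such that, for every $k\ge0$,*

$$(4.3)\qquad \Pr\{T>k\}\ge\exp\Bigl\{-\frac{350k}{mn}\Bigr\}.$$

So for $n\ge4$ the time scale of the worst-case tail is the number of entries in the matrix, up to absolute constants.

Let $\Omega$ be the set of pairs $x=(A,B)$ with $A\ne B$, and give functions on $\Omega$ the Euclidean norm. If $x$ is row-sorted, let $Pf(x)$ be the average of $f$ over the orbit of $x$ under tie exchanges in rows. Otherwise put $Pf(x)=0$. Define $Q$ in the same way for columns. Both are orthogonal projections, and the main step is to bound the angle between their ranges.

LEMMA 2. *Under (4.1), every function $f$ on $\Omega$ satisfies*

$$(4.4)\qquad \|f\|^2\le10mn\,\bigl(\|f-Pf\|^2+\|f-Qf\|^2\bigr).$$

PROOF. We join each pair to an unsorted pair by a short sequence of tie exchanges, in such a way that no pair is used too often.

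Let $N(a,b)$ count the cells of type $(a,b)$, with $N=0$ outside the range of the labels. Tie exchanges preserve this table, so it suffices to prove (4.4) on the pairs having one given table.

Since $A\ne B$ and the two matrices have the same sum, $\delta=\max(A_{ij}-B_{ij})$ is at least 1. Choose the smallest $b$ maximizing $N(b+\delta,b)$, and put $a=b+\delta$. Then $a\ge2$, $b\le n-1$, and

$$(4.5)\qquad 2N(a,b)>N(a-1,b-1)+N(a+1,b+1).$$

Cells of type $(a,b)$ will be called *particles*.

*Finding a walk.* In each row, link the cell with $A=a$ to the cell with $A=a-1$. In each column, link the $q$ cells with $B=b$ to the $q$ cells with $B=b+1$ by a bijection. Call the collection $\rho$ of these bijections a *pairing*. Every $x$ has $(q!)^n$ pairings, and every cell has at most one link of each kind.

From each particle start two walks, one beginning with its row link and the other with its column link. A walk uses the two kinds of link alternately. Its next action depends on the type of the cell just entered:

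| Link just used | Continue | Stop, blocked | Stop, successful |
|---|---|---|---|
| Row | $(a-1,b)$ | $(a-1,b-1)$ | $(a-1,b')$, $b'>b$ |
| Column | $(a,b+1)$ | $(a+1,b+1)$ | $(a',b+1)$, $a'<a$ |

These cases are exhaustive because $A-B\le\delta$. A walk could repeat a cell only by first returning to its start. It never enters a particle, so its cells are distinct and it stops.

A blocked walk can be recovered from its last cell, by following links backward to the first particle. By (4.5) there are more walks than blocking cells, so some walk is successful. Select one for each $(x,\rho)$, and call its first cell $z$.

*Shortening the walk.* Take its first column link, and then its last column link in that same column. Erase all cells strictly between the beginning of the former and the end of the latter. Repeat on the remainder of the walk.

Let the retained cells be $w_0=z,w_1,\dots,w_{L+1}$. The steps between them run alternately within a row and within a column. No column is used for two column steps, so $L+1\le2n+1$.

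Put $x_0=x$. For $l=1,\dots,L$, obtain $x_l$ from $x_{l-1}$ by interchanging the types of $w_{l-1}$ and $w_l$. This moves the particle to $w_l$, and by the table it is a tie exchange. In $x_L$ the particle is discordant with $w_{L+1}$.

Write $u=f-Pf$ and $v=f-Qf$. Across a row exchange $f$ changes by the same amount as $u$, and across a column exchange by the same amount as $v$. Also $f(x_L)$ equals $u(x_L)$ or $v(x_L)$, according as the final discordance is in a row or a column. Since the two kinds of step alternate, telescoping gives $|f(x)|\le\sum_{l=0}^L(|u(x_l)|+|v(x_l)|)$. Hence

$$(4.6)\qquad f(x)^2\le2(2n+1)\sum_{l=0}^L\{u(x_l)^2+v(x_l)^2\}.$$

*Counting the uses of each pair.* We define a pairing $\rho_l$ for $x_l$. Consider a nonempty erased segment that precedes $w_l$. Around it the original walk reads

$$\dots,\ y,\ [\,o',\dots,y'\,],\ o,\ \dots,$$

where the brackets mark the segment. The cells $y,o',y',o$ lie in one column. In $x$, the cells $y,y'$ have $B=b$ and the cells $o,o'$ have $B=b+1$. In $x_l$ the $B$ labels of $y$ and $o$ have been exchanged.

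Replace the links $\{y,o'\}$ and $\{y',o\}$ by $\{y,y'\}$ and $\{o',o\}$. Doing this for all such segments, and keeping the other links, gives a valid pairing $\rho_l$ for $x_l$.

We claim that the map

$$(4.7)\qquad (x,\rho,l)\longmapsto(x_l,\rho_l,z)$$

is one-to-one. If $z$ is a particle in $x_l$, then $l=0$ and there is nothing to recover. Otherwise $z$ has type $(a-1,b)$ or $(a,b+1)$, which shows whether the walk began with a row link or a column link.

Follow the links of $(x_l,\rho_l)$ from $z$ as far as the first particle. This retraces the original walk up to $w_l$, with each erased segment reversed. Reversal changes neither the length of a segment nor the set of columns containing its column links. The erasure rule therefore picks out the same segments as before. We recover $w_0,\dots,w_l$, and can undo both the exchanges and the relinking. This proves the claim.

In $x_l$ the cell $z$ has $A\in\{a-1,a\}$, which leaves at most $2m$ choices for it. Sum (4.6) over $(x,\rho)$, use (4.7), and divide by $(q!)^n$. This gives (4.4) with the constant $4m(2n+1)\le10mn$. $\square$

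PROOF OF THEOREM 3(i). If $f=Qf$, Lemma 2 gives $\|Pf\|^2\le\{1-1/(10mn)\}\|f\|^2$. Therefore

$$(4.8)\qquad \|QP\|=\|PQ\|\le1-\frac1{20mn}.$$

This controls the steps that only exchange ties. The steps that make a strict improvement will be handled by a weight. Define

$$D(x)=\tfrac12\sum(A_{ij}-B_{ij})^2=\text{constant}-\sum A_{ij}B_{ij}.$$

Let $R$ and $C$ be the transition matrices of the row and column steps, restricted to $\Omega$. Put $\theta=m^{-11}$ and

$$R_\theta(x,y)=\theta^{D(x)-D(y)}R(x,y),\qquad C_\theta(x,y)=\theta^{D(x)-D(y)}C(x,y).$$

If $B$ is balanced, then $R_\theta f$ and $Pf$ both vanish at every $(A,B)$ in $\Omega$. For any other $B$, let $O_B$ be its orbit of row-sorted pairs, and $\bar f_B$ the average of $f$ there. Then $R_\theta f(A,B)=\theta^g\bar f_B$, where $g$ is the amount by which the row step lowers $D$. For $g=0$ this equals $Pf(A,B)$, while for $g\ge1$ we have $Pf(A,B)=0$.

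By (b), a pair with decrease $g$ is within $g$ exchanges of $O_B$. There are fewer than $m^3$ exchanges within rows, so there are at most $m^{3g}|O_B|$ such pairs. Consequently

$$(4.9)\qquad \|(R_\theta-P)f\|^2\le\sum_B|O_B|\,\bar f_B^{\,2}\sum_{g\ge1}(m^3\theta^2)^g\le2m^{-19}\|f\|^2.$$

There are also fewer than $m^3$ exchanges within columns, and the same bound holds for $C_\theta-Q$. Since $m\ge n\ge2$,

$$(4.10)\qquad \|C_\theta R_\theta\|\le1-\frac1{20mn}+3\sqrt2\,m^{-19/2}\le1-\frac1{40mn}.$$

Condition on $x=(A_1,B_1)$. If $T>k+1$, the pair stays in $\Omega$ during the next $k$ sweeps. The probability of this is

$$(4.11)\qquad \sum_y(CR)^k(x,y)\le\theta^{-D(x)}\sum_y(C_\theta R_\theta)^k(x,y)\le m^{11D(x)}\,|\Omega|^{1/2}\exp\Bigl\{-\frac{k}{40mn}\Bigr\}.$$

Here $|\Omega|^{1/2}\le n^{mn}$. Since $A_1$ minimizes $D(\cdot,B_1)$, the value $D(x)$ is at most the average over all $A$, which is $mn(n^2-1)/12$. Thus $11D(x)+mn\le mn^3$, proving (4.2). Summing the smaller of (4.2) and 1 over $k$ gives the bound on $E\{T\}$. $\square$

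PROOF OF THEOREM 3(ii). We construct a matrix with two defects that must find each other by random walk.

Place the $n$ columns on a circle and join neighbors by an edge. Divide the circle into blocks of two consecutive columns, with one block of three if $n$ is odd. Within each block of two add $2q-2$ more edges. Within a block of three add $q-1$ edges between each pair of columns. The resulting multigraph has degree $2q$ and $m$ edges. Call the edges between blocks *thin*.

Assign one row to each edge, and reserve the cells at its two endpoints for labels 1 and 2. The remaining cells form a bipartite graph with row degree $n-2$ and column degree $q(n-2)$. Split each column into $q$ vertices of degree $n-2$. A regular bipartite graph is a disjoint union of perfect matchings [König (1916)]. So these cells can be labeled $3,\dots,n$, with each label occurring once per row and $q$ times per column.

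Placing labels 1 and 2 amounts to directing each edge, say from its 2 to its 1. Choose two columns, called *high* and *low*. Direct both halves of the circle from high to low. Direct the added edges so that they contribute $q-1$ incoming and $q-1$ outgoing edges at every column. The resulting matrix $X$ is balanced, except that the high column has one extra 2 and the low column one extra 1.

In a sweep, the high defect selects one of its $q+1$ outgoing edges uniformly, by turning a 2 into a 1. The low defect independently selects one of its incoming edges. If these edges differ, each is reversed with probability $1/2$ in the row step, carrying its defect to the other endpoint. Labels $3,\dots,n$ do not change.

Suppose first that $n\ne5$. Take two disjoint stretches, each of $h$ consecutive blocks of two, with $h$ as large as possible. Then $h\ge1$ and $h+1\ge n/5$. Put one defect in each stretch, and stop a defect when it selects a thin edge leaving its stretch. Until one of them is stopped, they move independently and the matrix is not balanced.

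Each move preserves the property that the net flow between neighboring columns of a stretch is one unit, directed from the high defect toward the low one. The edges available to a defect are therefore its thin edge and $q$ edges within its block. Its position is a Markov chain with a symmetric substochastic matrix $M$. It crosses an interior thin edge with probability $1/(2q+2)$, and is stopped at an end column with probability $1/(q+1)$.

Let $f$ take the value $f_i=\sin\{\pi i/(h+1)\}$ on both columns of the $i$th block. The largest eigenvalue $\lambda$ of $M$ satisfies

$$(4.12)\qquad 1-\lambda\le\frac{f'(I-M)f}{f'f}\le\frac{\sum_{i=0}^h(f_{i+1}-f_i)^2}{2(q+1)\sum_{i=1}^h f_i^2}=\frac{2}{q+1}\sin^2\frac{\pi}{2h+2}=:\varepsilon.$$

Start each defect where a nonnegative leading eigenvector is largest. It then survives $k$ sweeps with probability at least $(1-\varepsilon)^k$.

For $n=5$, use the two blocks as the stretches and put $h=1$, so that $\varepsilon=1/(q+1)$. The same survival bound holds, because each column meets at most one thin edge.

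In all cases $\varepsilon\le1/2$ and $\varepsilon\le25\pi^2/(2mn)$. Thus $\Pr\{T>k\}\ge(1-\varepsilon)^{2k}\ge4^{-2k\varepsilon}$, which gives (4.3). $\square$

**5. Well-mixed data.** The slow example works because few pairs of columns ever hold labels 1 and 2 in the same row. To exclude such bottlenecks, call $A$ *$\kappa$-mixed* if, for every $t<n$ and all $j\ne j'$, at least $\kappa m$ rows have $A_{ij}=t+1$ and $A_{ij'}=t$. Measure the imbalance of $A$ by

$$(5.1)\qquad d(A)=\sum_{j,t}|c_j(t)-tq|=\min_B\sum_{i,j}|A_{ij}-B_{ij}|.$$

The second equality holds because, in a sorted column, the sets $\{A\le t\}$ and $\{B\le t\}$ are nested. Both $\kappa$ and $d$ can be computed after one sweep. Let $W$ be the number of rows in which $A_T$ differs from $A_1$.

THEOREM 4. *Assume (4.1). Given that $A_1$ is $\kappa$-mixed with $\kappa>0$, and that $d(A_1)=d$,*

$$(5.2)\qquad \Pr\{T>k+1\}\le\frac{32n^2d}{\kappa^2m}+d\exp\Bigl\{-\frac{\kappa k}{16n^2}\Bigr\},\qquad E\{W\}\le\frac{48n^2d}{\kappa^2}.$$

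By (5.1), every balanced matrix differs from $A_1$ in at least $d/n^2$ rows. So, for fixed $n$ and $\kappa$, the expected number of rows altered is within a constant factor of the fewest possible. The constants are crude.

PROOF. If $d>\kappa q/16$, the two bounds exceed 1 and $m$ respectively, so assume $d\le\kappa q/16$. By (b), $d(A_k)$ is nonincreasing. Call a cell *mismatched* if its two labels differ after a column step. A sweep from $A$ has at most $d(A)$ mismatched cells, and alters only rows that contain one.

We first show that if $A$ is $\kappa/2$-mixed and $d(A)\le\kappa q/16$, then the next matrix $A^+$ satisfies

$$(5.3)\qquad E\{d(A^+)\}\le(1-\gamma)\,d(A),\qquad\gamma=\kappa/(16n^2).$$

We may suppose $d(A)>0$. Each label occurs between $q/2$ and $2q$ times in each column. For each $t$ the differences $c_j(t)-tq$ sum to zero. Hence there are $t,j,j'$ with

$$tq-c_j(t)\ge h,\qquad c_{j'}(t)-tq\ge h,\qquad h=\lceil d(A)/(2n^2)\rceil.$$

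For $l=1,\dots,h$, let $i_l$ be the row put in position $c_j(t)+l$ of column $j$. Let $i'_l$ be the row put in position $c_{j'}(t)+1-l$ of column $j'$. The two cells have types $(t+1,t)$ and $(t,t+1)$. Each is uniform among the cells of its column with its $A$ label.

Call $l$ *good* if the following three events occur:

1. Row $i_l$ has $A$ label $t$ in column $j'$.
2. Neither row $i_l$ nor row $i'_l$ has a second mismatched cell.
3. The row step exchanges labels $t$ and $t+1$ in row $i_l$, and leaves row $i'_l$ unchanged.

The first event has probability at least $(\kappa m/2)/(2q)\ge\kappa/2$. Ties in different columns are broken independently, so the second fails with probability at most $4d(A)/q\le\kappa/4$. Given both, the two rows are distinct and the third event has probability $1/4$. So $l$ is good with probability at least $\kappa/16$.

Each good $l$ leaves two cells in column $j'$ of $(A^+,B)$, of types $(t+1,t)$ and $(t,t+1)$. Different good values of $l$ give different cells. Exchanging their $B$ labels lowers $\sum|A^+_{ij}-B_{ij}|$ by 2, and this sum was at most $d(A)$. By (5.1), $E\{d(A^+)\}\le d(A)-\kappa h/8$, which proves (5.3).

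Now let $\tau$ be the first $k$ at which the number of row alterations since $A_1$ exceeds $\kappa m/2$. For $k<\tau$ the matrix $A_k$ is $\kappa/2$-mixed, so (5.3) gives

$$(5.4)\qquad E\{d(A_{k+1});\ \tau>k\}\le(1-\gamma)^kd.$$

The expected number of alterations up to time $\tau$ is therefore at most $d/\gamma$. By Markov's inequality, $\Pr\{\tau<\infty\}\le2d/(\gamma\kappa m)$. An unbalanced matrix has imbalance at least 1, so this and (5.4) give the first bound in (5.2). The second follows from $E\{W\}\le d/\gamma+m\Pr\{\tau<\infty\}$. $\square$

As an example, let $X$ have i.i.d. continuous entries, with $n$ fixed and $m\to\infty$ through multiples of $n$. The columns of $B_1$ are independent random arrangements. Each row of $A_1$ is thus a uniform permutation, and the joint law of any two rows is within $O(1/m)$ of independence in total variation. The count of each permutation then has variance $O(m)$.

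It follows that $d(A_1)=O_p(\sqrt m)$, and that $A_1$ is $n^{-2}$-mixed with probability tending to one. Theorem 4 gives

$$(5.5)\qquad T=O_p(\log m),\qquad W=O_p(\sqrt m).$$

In this example the passage from one sweep to exact balance alters a vanishing fraction of the genes.

**6. Remarks.** We close with comments on the hypotheses, the methods and the limits of the results.

REMARK 6.1 (Other rules for ties). Let $X$ be any square matrix of order $n\ge2$ with increasing columns, as in (1.1). These matrices form an open set. The column step gives $B_{ij}=i$. If ties are broken by position, the row step gives $A_{ij}=j$, and the iteration alternates between these two matrices forever. If midranks are used, the row step gives a constant matrix. So Theorem 1 fails under both of these common rules.

REMARK 6.2 (Missing entries). The proof of Theorem 1 never uses the fact that every row meets every column. It applies to any pattern of observed cells with $n$ in each row and $m$ in each column. For $m=n=K$ it says that alternate ranking finds a proper $n$-coloring of the edges of any $n$-regular bipartite graph. König's theorem, that such a coloring exists, was not used in Section 3.

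REMARK 6.3 (Sources of the methods). Exchanges along alternating paths go back to König (1916), and the picture of a moving two-colored edge is that of Lee, Wan and Guan (2013). Lemma 2 follows the path method of Jerrum and Sinclair (1989) and Diaconis and Stroock (1991), and its erasure rule is the loop erasure of Lawler (1980). Pairing the edges at each vertex is a standard device for Eulerian orientations [Schrijver (1983)]. Diaconis, Khare and Saloff-Coste (2010) discuss alternate resampling as a product of projections.

REMARK 6.4 (What is left open). Theorem 3 determines the order of the tail rate, but not of the worst-case mean. For $n\ge4$ it places the latter between $mn/350$ and $45m^2n^4\log m$. We also do not know whether the right side of (3.5) can be replaced by 1 for all shapes. Finally, the bound on $W$ requires the mixing hypothesis. Without it we make no claim that $A_T$ is close to $A_1$.
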